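# An Elementary Convergence Proof for Post-Decision State Learning in Finite Security Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimax post-decision state (minimax-PDS) learning, due to He, Dai and Ning, lets a defender use private knowledge of its environment while learning a stochastic game. Its convergence was originally deduced from a general stochastic approximation theorem. This paper gives a short direct proof for finite discounted games whose learning rates satisfy the Robbins–Monro conditions at each table entry. This entrywise reading is necessary: the statement is false if only the total sum of the rates diverges. The proof telescopes a square, sums the increments of a cube, and takes an upper limit. It uses no stochastic approximation or martingale convergence theorem. The same argument shows that the companion algorithm WoLF-PDS eventually holds a best response to a stationary opponent, provided that its PDS quality function is well defined and its learning and policy steps also have divergent sums at every state.**

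***Index Terms*—Almost sure convergence, minimax-Q, post-decision state, reinforcement learning, stochastic game.**

## I. Introduction

A defender in a security game often knows a part of the dynamics that the attacker does not, such as the statistics of its own energy supply. He, Dai and Ning [1] exploit this by placing a post-decision state (PDS) between the known and unknown parts of each transition. They obtain two algorithms, minimax-PDS and WoLF-PDS, which extend minimax-Q [2] and Win-or-Learn-Fast (WoLF) learning [3]. Their main theorem [1, Prop. 1] says that minimax-PDS converges to the minimax optimal quality function with probability 1.

The proof in [1] is a reduction to a theorem of Szepesvári and Littman [4], and that theorem contains the difficulty. It rests in turn on a stochastic approximation result. Even the elementary and recent treatments of Q-learning discussed in Section V import a Robbins–Monro or martingale convergence theorem.

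No such theorem is needed. Beyond the basic rules of conditional expectation, the proof below uses one probabilistic fact: a series of nonnegative random variables with summable means is almost surely finite. This paper makes three contributions.

1) Convergence of minimax-PDS is proved from one scalar lemma, which is itself proved in full. The result covers every finite discounted game, any initialization and random learning rates. It holds for any play under which the entrywise Robbins–Monro conditions are met.
2) The same lemma gives the rationality of WoLF-PDS, in the sense and under the conditions stated in Proposition 2.
3) The entrywise divergence condition is shown to be indispensable. It is also derived from the global conditions printed in [1] when the rates are deterministic and nonincreasing, the states communicate and both players explore.

Section II fixes the model and Section III states the results. Section IV applies them to exploring players. Section V compares earlier proofs and Section VI closes. The main proof is contained entirely in Appendix A.

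## II. Problem Formulation and Background

### A. Problem Formulation

All state and action sets are finite, $\beta\in[0,1)$ is the discount factor, and $\|\cdot\|$ is the max-norm. At time $n=0,1,\dots$ the game is in state $s_n\in\mathcal S$. The defender and the attacker choose $a_n\in\mathcal A$ and $o_n\in\mathcal O$ by arbitrary rules, which may be randomized and depend on the history.

A PDS $\tilde s_n$ is then drawn from the known law $p^k(\cdot|s_n,a_n,o_n)$. Finally $s_{n+1}$ is drawn from the unknown law $p^u(\cdot|x_n)$, where $x_n=(\tilde s_n,a_n,o_n)$. Each law is conditional on everything that precedes the draw. The defender receives $r^k(s_n,a_n,o_n)+r^u(x_n)$, where $r^k$ and $r^u$ are deterministic functions, as in [1].

An *entry* is a triple $x=(\tilde s,a,o)$ with $p^k(\tilde s|s,a,o)>0$ for some $s$. Other triples play no role.

The minimax optimal quality function $Q_*$ is, by definition, the solution of the Bellman equation of the game [5]. With the expectation taken in two stages, that equation reads

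$$Q_*(s,a,o)=r^k(s,a,o)+\sum_{\tilde s}p^k(\tilde s|s,a,o)\,\tilde Q_*(\tilde s,a,o),\tag{1}$$

$$V_*(s)=\max_{\pi}\min_o\sum_a\pi(a)\,Q_*(s,a,o),\tag{2}$$

$$\tilde Q_*(x)=r^u(x)+\beta\sum_{s'}p^u(s'|x)\,V_*(s'),\tag{3}$$

where $\pi$ ranges over the distributions on $\mathcal A$.

### B. PDS Learning

Let $\alpha_n\in[0,1)$ be the learning rate. It may be random, but it is fixed before $s_{n+1}$ is drawn. The rate applied to entry $x$ is $\alpha_n(x)=\alpha_n\mathbf 1_{\{x_n=x\}}$. Starting from arbitrary tables, minimax-PDS sets

$$\tilde Q_{n+1}(x)=(1-\alpha_n(x))\,\tilde Q_n(x)+\alpha_n(x)\,[\,r^u(x_n)+\beta V_n(s_{n+1})\,].\tag{4}$$

It then computes $Q_{n+1}$ and $V_{n+1}$ from $\tilde Q_{n+1}$ by formulas (1) and (2). The Robbins–Monro conditions are that, almost surely,

$$\sum_n\alpha_n(x)=\infty\ \text{ for every entry }x,\qquad\sum_n\alpha_n^2<\infty.\tag{5}$$

### C. Limitation of a Global Rate Condition

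In [1] the first condition is printed as $\sum_n\alpha_n=\infty$. It has to be understood entrywise, as in [4], for the following reason.

Take any transition laws, $r^k\equiv0$, $r^u\equiv1$ and zero initial tables. Then $Q_*\equiv K:=1/(1-\beta)$, all iterates lie in $[0,K]$, and (4) gives

$$K-\tilde Q_n(x)\ \ge\ K\prod_{j<n}(1-\alpha_j(x)).$$

If $\sum_j\alpha_j(x)<\infty$ for some entry, the product has a positive limit, and (1) shows that $Q_n\not\to Q_*$. So for every transition structure there are rewards for which the first condition in (5) is necessary.

The global condition does not imply it. Let two states alternate, with one action per player and $\tilde s_n=s_n$. Put $\alpha_n=(n+2)^{-1}$ for even $n$ and $\alpha_n=(n+2)^{-2}$ for odd $n$. The printed conditions hold and both entries are visited infinitely often, but one entry has a finite sum of rates.

## III. Convergence of Multi-Agent PDS Learning

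### A. Minimax-PDS

The main theorem of [1] is the following.

*Proposition 1:* In a finite discounted game, suppose that the learning rates satisfy (5). Then the minimax-PDS iterates satisfy $Q_n\to Q_*$ with probability 1.

*Proof:* Given in Appendix A. ∎

The error at each entry is a running average of two terms. One is centered noise, and the other is at most $\beta$ times the current maximal error. Averaging removes the noise and cannot increase an upper limit. Hence the upper limit $L$ of the maximal error satisfies $L\le\beta L$.

### B. WoLF-PDS

For this algorithm [1] assumes that $p^k(\tilde s|s,a,o)=p^k(\tilde s|s,a)$. The entries are now the pairs $x=(\tilde s,a)$ with $p^k(\tilde s|s,a)>0$ for some $s$, and $x_n=(\tilde s_n,a_n)$. The rate $\alpha_n$ is determined by the earlier rounds and $(s_n,a_n,\tilde s_n)$.

The opponent is *stationary*: given the past and $a_n$, the action $o_n$ has a fixed law $\sigma(s_n,\cdot)$. The defender then faces a Markov decision process. With $\bar r_*(s,a)=\sum_o\sigma(s,o)r^k(s,a,o)$, its optimal quality function satisfies

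$$Q_*(s,a)=\bar r_*(s,a)+\sum_{\tilde s}p^k(\tilde s|s,a)\,\tilde Q_*(\tilde s,a),\qquad V_*(s)=\max_aQ_*(s,a),\tag{6}$$

$$\tilde Q_*(\tilde s,a)=\sum_o\sigma(s,o)\Big[r^u(\tilde s,a,o)+\beta\sum_{s'}p^u(s'|\tilde s,a,o)V_*(s')\Big].\tag{7}$$

Call $\tilde Q_*$ *well defined* if the right side of (7) is the same for all $s$ with $p^k(\tilde s|s,a)>0$. The definition in [1, eq. (14)] presupposes this. It holds, for example, if $\sigma$ does not depend on $s$, or if $r^u$ and $p^u$ do not depend on $o$.

WoLF-PDS updates $\tilde Q_n$ by (4), using the observed reward $r^u(\tilde s_n,a_n,o_n)$. At the current state it also sets

$$\bar r_{n+1}(s_n,a)=(1-\alpha_n)\,\bar r_n(s_n,a)+\alpha_n\,r^k(s_n,a,o_n)\quad\text{for all }a.\tag{8}$$

It computes $Q_{n+1}$ and $V_{n+1}$ from $\bar r_{n+1}$ and $\tilde Q_{n+1}$ by formula (6). It then selects a maximizer of $Q_{n+1}(s_n,\cdot)$ and moves probability to it from every other action $a$:

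$$\pi_{n+1}(s_n,a)=\max\Big\{\pi_n(s_n,a)-\frac{\delta_n}{|\mathcal A|-1},\ 0\Big\}.\tag{9}$$

The step $\delta_n\ge0$ is chosen by the win-or-lose test, whose form does not matter here. At the other states $\bar r_n$ and $\pi_n$ are unchanged.

*Proposition 2:* Let the opponent be stationary and $\tilde Q_*$ well defined. Suppose that (5) holds and that, almost surely,

$$\sum_{n:\,s_n=s}\alpha_n=\sum_{n:\,s_n=s}\delta_n=\infty\quad\text{for every }s.\tag{10}$$

Then, with probability 1, $Q_n\to Q_*$ and $\pi_n$ is a best response for all large $n$.

*Proof:* Given in Appendix B. ∎

If the best response is unique, $\pi_n$ eventually equals it. If there are several, it is not claimed that $\pi_n$ settles on one of them.

## IV. Application to Exploring Players

When both players explore, the global rate conditions printed in [1] can be enough.

*Proposition 3:* Consider minimax-PDS and suppose that:

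1) every state can be reached from every other with positive probability under some sequence of joint actions;
2) at every time, each joint action has conditional probability at least a fixed $\varepsilon>0$;
3) the rates $\alpha_n\in[0,1)$ are deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

Then (5) holds, and so $Q_n\to Q_*$ with probability 1.

*Proof:* Given in Appendix C. ∎

The second assumption holds if each player independently picks a uniformly random action with probability $p_{\rm explor}>0$, which is the exploration rule of [1]. One can then take $\varepsilon=p_{\rm explor}^2/(|\mathcal A||\mathcal O|)$.

## V. Related Works

Watkins and Dayan [6] proved convergence of Q-learning through an auxiliary action-replay process. Regehr and Ayoub [7] give an elementary account of that proof, which still constructs the process and quotes the Robbins–Monro theorem.

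A second line of proofs begins with Jaakkola, Jordan and Singh [8] and Tsitsiklis [9], and covers minimax-Q in [4]. It removes the noise with a stochastic approximation theorem and then shrinks a bound on the error over successive stages. The scheme remains in use [10]. A close recent comparison is the survey proof in [11, Lemma 2]. It starts from a bounded process, invokes the martingale convergence theorem, and passes to uniform estimates for product-weighted sums of the noise.

The proof in Appendix A is simpler in two respects. First, the limit theorem that each of these proofs imports is replaced by the two elementary estimates (12) and (14). Second, this costs no additional construction: there is no replay process, sequence of stages, or uniform estimate of weighted noise sums. The argument relies on bounded noise, which is automatic in the model of [1]. Results such as [8], [9] also allow unbounded noise and are more general in that respect.

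The individual devices have precedents.

- Subtracting an averaged noise sequence goes back at least to [9] and is also used in [12], [13].
- Measuring the noise at the optimum appears in [4], [12], and closing a contraction argument with an upper limit is standard.
- A nonnegative sequence $b_n$ tends to zero if $\sum\lambda_nb_n<\infty=\sum\lambda_n$ and $|b_{n+1}-b_n|=O(\lambda_n)$. This is known from Alber, Iusem and Solodov [14]. Mairal [15] proves it by a crossing argument, and he and Orabona [16] use lemmas of this type in stochastic optimization.
- The cube, which replaces the crossing argument here, is a discrete version of the device behind Tao's variant of Barbălat's lemma [17]; see also [18].

The contribution of this paper is their combination into a short, complete proof that imports no stochastic limit theorem.

## VI. Conclusions and Future Works

In finite discounted games with entrywise Robbins–Monro rates, convergence of minimax-PDS follows from one elementary lemma on scalar averages. Under the conditions of Proposition 2, the same lemma gives the rationality of WoLF-PDS. It would be interesting to find an equally short argument for random rewards that have only a finite variance, where the increment bound used in (14) is unavailable.

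## Appendix A
## Proof of Proposition 1

*Lemma 1:* Let $(\mathcal F_n)$ be a filtration. Let $\lambda_n\in[0,1]$ be $\mathcal F_n$-measurable, with $\sum_n\lambda_n^2<\infty$ almost surely. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable, with $\mathbb E[\xi_n|\mathcal F_n]=0$ and $|\xi_n|\le C$ for a constant $C$. If real random sequences $y_n,d_n$ satisfy

$$y_{n+1}=(1-\lambda_n)y_n+\lambda_n(\xi_n+d_n),\tag{11}$$

then $\limsup|y_n|\le\limsup|d_n|$ almost surely on the event $\{\sum_n\lambda_n=\infty\}$.

*Proof:* Rescale so that $C=1$. Put $w_0=0$ and $w_{n+1}=(1-\lambda_n)w_n+\lambda_n\xi_n$. Then $w_n$ is $\mathcal F_n$-measurable and $|w_n|\le1$. The increment $h_n=w_{n+1}-w_n$ satisfies $|h_n|\le2\lambda_n$.

*The square.* The cross term in $w_{n+1}^2$ has mean zero, and $(1-\lambda_n)^2\le1-\lambda_n$. Hence

$$\mathbb E[\lambda_nw_n^2]\le\mathbb E[w_n^2]-\mathbb E[w_{n+1}^2]+\mathbb E[\lambda_n^2].\tag{12}$$

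If $\sum_n\lambda_n^2\le m$ for a constant $m$, summing gives $\mathbb E\sum_n\lambda_nw_n^2\le m$, and so

$$\sum_n\lambda_nw_n^2<\infty\quad\text{almost surely}.\tag{13}$$

In general, apply this to the rates $\lambda_n\mathbf 1_{\{\lambda_0^2+\dots+\lambda_n^2\le m\}}$ for $m=1,2,\dots$. On almost every path these equal the original rates for some $m$, so (13) still holds.

*The cube.* Fix a path on which (13) holds and $\sum\lambda_n^2<\infty=\sum\lambda_n$. Then

$$|w_{n+1}^3-w_n^3|=|3w_n^2h_n+(2w_n+w_{n+1})h_n^2|\le6\lambda_nw_n^2+12\lambda_n^2.\tag{14}$$

The right side is summable, so $w_n^3$ converges, and hence so does $w_n$. By (13) and $\sum\lambda_n=\infty$, the limit is $0$.

*The upper limit.* The difference $z_n=y_n-w_n$ satisfies $z_{n+1}=(1-\lambda_n)z_n+\lambda_nd_n$. Let $c>\limsup|d_n|$, and choose $N$ with $|d_n|\le c$ for $n\ge N$. For these $n$ we have $|z_{n+1}|-c\le(1-\lambda_n)(|z_n|-c)$, so

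$$|z_n|-c\le|z_N|\prod_{j=N}^{n-1}(1-\lambda_j)\longrightarrow0.$$

Therefore $\limsup|y_n|=\limsup|z_n|\le c$. ∎

*Proof of Proposition 1:* Put $e_n=\tilde Q_n-\tilde Q_*$. If two functions differ everywhere by at most $c$, then so do their averages, their minima and their maxima. Thus (1) and (2) give, for $n\ge1$,

$$\|V_n-V_*\|\le\|Q_n-Q_*\|\le\|e_n\|.\tag{15}$$

Subtracting $\tilde Q_*(x)$ from (4) shows that $y_n=e_n(x)$ satisfies (11) with $\lambda_n=\alpha_n(x)$ and

$$\xi_n=r^u(x_n)+\beta V_*(s_{n+1})-\tilde Q_*(x_n),\qquad d_n=\beta\,[V_n(s_{n+1})-V_*(s_{n+1})].\tag{16}$$

Let $\mathcal F_n$ be the history just before $s_{n+1}$ is drawn. By (3), $\mathbb E[\xi_n|\mathcal F_n]=0$. The $\xi_n$ take values in a fixed finite set, so $|\xi_n|\le C$ for some constant $C$. By (15), $|d_n|\le\beta\|e_n\|$ for $n\ge1$.

Let $B=\max\{\|e_1\|,\,C/(1-\beta)\}$. Since $C+\beta B\le B$, induction in (11) gives $\|e_n\|\le B$ for all $n\ge1$. So $L=\limsup\|e_n\|$ is finite. Applying Lemma 1 to each of the finitely many entries gives, almost surely,

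$$L=\max_x\,\limsup_n|e_n(x)|\le\limsup_n|d_n|\le\beta L.$$

Hence $L=0$, and (15) gives $Q_n\to Q_*$. ∎

*Remark:* Reducible games (cf. [1, footnote 6]) need no new argument. Suppose that $\mathcal S_0\subseteq\mathcal S$ cannot be left under any joint action, and let $\mathcal X_0$ be the set of entries that can follow a state of $\mathcal S_0$. Restrict the norms to $\mathcal S_0$ and $\mathcal X_0$, and set $d_n=0$ when $x_n\notin\mathcal X_0$. For square-summable rates, the same proof gives $Q_n\to Q_*$ on $\mathcal S_0$, almost surely on the event that $\sum_n\alpha_n(x)=\infty$ for all $x\in\mathcal X_0$.

## Appendix B
## Proof of Proposition 2

Let $\mathcal F_n$ be generated by the earlier rounds and $(s_n,a_n,\tilde s_n)$. Because $p^k$ does not depend on $o$, the law of $o_n$ given $\mathcal F_n$ is still $\sigma(s_n,\cdot)$.

Fix $(s,a)$. By (8), $y_n=\bar r_n(s,a)-\bar r_*(s,a)$ satisfies (11) with

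$$\lambda_n=\alpha_n\mathbf 1_{\{s_n=s\}},\qquad\xi_n=r^k(s_n,a,o_n)-\bar r_*(s_n,a),\qquad d_n=0.$$

Lemma 1 and (10) give $\eta_n:=\|\bar r_n-\bar r_*\|\to0$ almost surely.

Put $e_n=\tilde Q_n-\tilde Q_*$. By (6), for $n\ge1$,

$$\|V_n-V_*\|\le\|Q_n-Q_*\|\le\|e_n\|+\eta_n.$$

Define $\xi_n$ and $d_n$ by (16), with $r^u(\tilde s_n,a_n,o_n)$ in place of $r^u(x_n)$. Then $e_n(x)$ satisfies (11) with $\lambda_n=\alpha_n(x)$. The noise is bounded, and it is conditionally centered by (7) with $s=s_n$. Also $|d_n|\le\beta(\|e_n\|+\eta_n)$.

The induction of Appendix A, with $C+\sup_n\eta_n$ in place of $C$, shows that $L=\limsup\|e_n\|$ is finite. Lemma 1 gives $L\le\beta L$. Hence $Q_n\to Q_*$ almost surely.

Since the tables are finite, from some time on every maximizer of $Q_{n+1}(s,\cdot)$ also maximizes $Q_*(s,\cdot)$. Let $Q_*(s,a)<V_*(s)$. After that time, (9) lowers $\pi_n(s,a)$ by $\delta_n/(|\mathcal A|-1)$ at each visit to $s$ until it is zero, and it never rises again. By (10), it reaches zero in finite time.

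So for all large $n$, the policy $\pi_n$ is supported on the maximizers of $Q_*(s,\cdot)$ at every state $s$. In a finite discounted Markov decision process, every stationary policy with this property is optimal [19, Ch. 6]. ∎

## Appendix C
## Proof of Proposition 3

Fix an entry $x=(\tilde s,a,o)$ and a state $s$ with $p^k(\tilde s|s,a,o)>0$. Put $m=|\mathcal S|$. Let $I_j$ be the indicator that $x_n=x$ for some $n$ with $jm\le n<(j+1)m$.

From any state, a path of positive probability and length at most $m-1$ leads to $s$, and one more round can produce $x$. By the second assumption, there is therefore a constant $\rho>0$ such that $I_j=1$ has probability at least $\rho$ given the history up to $s_{jm}$.

Put $b_j=\alpha_{(j+1)m}$. Monotonicity gives $m\sum_jb_j\ge\sum_{n\ge m}\alpha_n=\infty$. Conditioning on one block at a time,

$$\mathbb E\prod_{j<J}(1-b_jI_j)\le\prod_{j<J}(1-\rho b_j)\longrightarrow0.$$

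Hence $\prod_j(1-b_jI_j)=0$ almost surely. No factor is zero, so $\sum_jb_jI_j=\infty$. By monotonicity again, $\sum_n\alpha_n(x)\ge\sum_jb_jI_j=\infty$. This proves (5), and Proposition 1 applies. ∎
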